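# Identifying Causality in the Hidden World without Orientation Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The COAT framework of Liu et al. (2024) enlarges a set of measured variables by Markov blankets elicited from unstructured data. Its main identifiability theorem concerns variables whose blankets have been collected. Among them, the resulting partial ancestral graph has the same adjacencies and arrowheads as the graph over all observable variables. The existing proof examines the FCI orientation rules one by one and relies on their completeness. We give a proof that uses no orientation rule. By exchanging one block of edges, we show that every graph in the smaller Markov equivalence class is the marginal of a graph in the larger class. The theorem follows at once, for tails as well as arrowheads. We also deduce the guarantee for adjustment sets, with no blanket condition on the covariates.

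## 1 Introduction

A causal graph learned from a few variables often leaves edges undecided, and further measurements may decide them. COAT (Liu et al., 2024) obtains such measurements from text or images with a language model. Its algorithm COAT-PAG keeps adding the Markov blanket of any variable that carries an undetermined edge mark. The central guarantee says that, when the algorithm stops, no further variable can reveal a new arrowhead between variables whose blankets are present. This is Proposition 8 in Section 4.2 of the extended version of their paper. We take it as their main theorem, since their later results on tails and adjustment sets rest on it.

Their proof invokes the completeness of the FCI orientation rules (Zhang, 2008). For each of five rules, it argues that an application in the large graph could be repeated in the small one. This route must track every mark and non-adjacency in each premise, although marginalization can create new edges. Tails require three more rules. The statement itself mentions no rules, so we ask:

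> *Can the two Markov equivalence classes be compared directly?*

We divide the question into three parts.

- **Q1.** Which edges are unaffected by discarding the variables that were never elicited?
- **Q2.** Does every equivalent orientation of these edges extend to the full graph?
- **Q3.** What follows for treatment effect estimation?

For **Q1**, we write the full graph as $H\cup L$ and its marginal as $H\cup K$, where all undetermined marks of the marginal lie in the shared block $H$. For **Q2**, we show that if $H'$ can replace $H$ next to $K$, it can also replace $H$ next to $L$. These two steps prove the main theorem. For **Q3**, we use them to compare adjustment sets one graph at a time. Table 1 sets the two approaches side by side.

| | Liu et al. (2024) | This paper |
|---|---|---|
| Main cited tool | Completeness of the FCI rules | The equivalence criterion that underlies those rules |
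| Arrowheads | Case analysis of $\mathcal R0$–$\mathcal R4$ | One exchange of edges |
| Tails | Further analysis of $\mathcal R8$–$\mathcal R10$, on special paths | The same exchange, on all shared edges |
| Adjustment sets | Covariates whose blankets are present | All collected covariates |

*Table 1: Comparison of the two proofs.*

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 states the results, and Appendix A proves them.

## 2 Related Work

### 2.1 Local Causal Methods

*Local causal discovery.* This line of work recovers the edges around a target by learning one Markov blanket after another (Wang et al., 2014). It has been extended to latent variables (Xie et al., 2024), selection bias (Li et al., 2026a), and cycles (Li et al., 2026b). Two parts of our conclusion have counterparts there. A node's blanket suffices to determine its adjacencies (Xie et al., 2024, Theorem 1), and locally determined marks are globally valid (Li et al., 2026b, Theorem 3). The algorithms in these two papers merge local graphs and then apply orientation rules. In this work, we show that a mark left undetermined in a single marginal graph is also globally undetermined. The only earlier proof we know for the COAT-PAG guarantee is the original one.

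*Covariate adjustment.* Perković et al. (2018) characterize adjustment sets graphically. Z. Liu et al. (2026) show that the treatment's blanket contains an adjustment set whenever one exists. We ask instead whether a given set is judged alike in the two graphs.

### 2.2 Markov Equivalence

*Decomposing a graph.* Grouping edges by the bidirected component into which they point is an idea from the c-component factorization of Tian and Pearl (2002); see also Evans (2018). The description of blankets by collider paths goes back to Richardson (2003), and we follow Koster (2002) in describing separation by walks.

*Moving within a class.* For DAGs, different chain components can be oriented independently (Andersson et al., 1997). For ancestral graphs, Tian (2005) and Zhang and Spirtes (2005) connect equivalent graphs by single edge changes. Our exchange is in the same spirit, but it replaces a whole block at once and does not use these results.

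## 3 The Causal Representation Assistant Framework

*Notation.* Graphs have edges $\to$ and $\leftrightarrow$. We identify a graph with its edge set and add isolated nodes when needed. Each end of an edge has a *mark*, either a tail or an arrowhead. Every node is its own ancestor.

Walks may repeat nodes and edges, whereas paths may not. An interior occurrence of a node on a walk is a *collider* if both neighbouring edges have arrowheads there. On a *collider walk*, every interior occurrence is a collider.

### 3.1 Preliminary and Overview

*Separation.* A walk is *open given* $\mathcal Z$ if its ends lie outside $\mathcal Z$ and an interior occurrence lies in $\mathcal Z$ exactly when it is a collider. Two distinct nodes outside $\mathcal Z$ are *separated* by $\mathcal Z$ if no open walk joins them. This is the walk form of m-separation. Graphs with the same separations are *Markov equivalent*, written $G\sim G'$.

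*Partial ancestral graphs.* A graph with at most one edge per pair is *ancestral* if an edge between $u$ and $v$ has a tail at $u$ exactly when $u$ is an ancestor of $v$. It is a *maximal ancestral graph* (MAG) if, in addition, each non-adjacent pair is separated by some set. Write $[M]$ for the class of MAGs equivalent to $M$. The *partial ancestral graph* (PAG) of this class shows the common adjacencies and the marks shared by all members, with circles elsewhere.

Our proof of the main theorem cites two classical facts.

**Fact A (Marginalization; Richardson and Spirtes, 2002, Theorems 4.2 and 4.18).** *Let $G$ be a graph on $\mathcal E\supseteq\mathcal V$ without directed cycles. Call a path between $u,v\in\mathcal V$ $\mathcal V$-inducing if its interior nodes in $\mathcal V$ are colliders and each of its colliders is an ancestor of $u$ or $v$. Let $G_{\mathcal V}$ join $u$ and $v$ when such a path exists, with a tail at $u$ exactly when $u$ is an ancestor of $v$ in $G$. Then $G_{\mathcal V}$ is a MAG with the same separations within $\mathcal V$ as $G$.*

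If $G$ is not ancestral, apply the cited theorems after replacing each bidirected edge by a latent common parent. Cutting directed paths at their nodes in $\mathcal V$ shows that $G$ and $G_{\mathcal V}$ also have the same ancestral relations within $\mathcal V$. A MAG is determined by its separations and ancestral relations. Hence $(G_{\mathcal E})_{\mathcal V}=G_{\mathcal V}$, and $G_{\mathcal E}=G$ when $G$ is a MAG.

**Fact B (Equivalence criterion; Spirtes and Richardson, 1997).** *Call a path $\langle x,q_1,\dots,q_k,b,y\rangle$, $k\ge0$, discriminating for $b$ if $x$ and $y$ are non-adjacent and each $q_i$ is a collider on the path and a parent of $y$. Two MAGs are Markov equivalent if and only if they have the same adjacencies and, on each path discriminating for a node $b$ in both, $b$ is a collider in both or in neither.*

The case $k=0$ is the familiar condition on unshielded triples.

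### 3.2 COAT for Partial Ancestral Graphs and Adjustment Sets

Let $\mathcal E$ be the set of all observable variables and $\mathcal U\subseteq\mathcal E$ the initial set. The *Markov blanket* $\mathrm{MB}(v)$ is the minimal subset of $\mathcal E\setminus\{v\}$ given which $v$ is independent of the remaining variables. For a set, $\mathrm{MB}(\mathcal U)$ denotes $\mathcal U$ together with the blankets of its members. We work in the population setting of the original proof.

**Assumption 1.** *The distribution is Markov and faithful to a MAG $M$ on the finite set $\mathcal E$, and all blankets and PAGs are computed exactly.*

Write $\mathcal P_{\mathcal V}$ for the PAG of $M_{\mathcal V}$. COAT-PAG starts with $\mathcal V=\mathrm{MB}(\mathcal U)$ and regards the nodes of $\mathcal U$ as processed. While an unprocessed node carries a circle in $\mathcal P_{\mathcal V}$, it processes that node by adding its blanket to $\mathcal V$. Its output therefore satisfies the stopping condition

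$$
\mathrm{MB}(v)\subseteq\mathcal V\quad\text{for every node } v \text{ that carries a circle in }\mathcal P_{\mathcal V}. \tag{S}
$$

The variant COAT-ADJ takes a treatment $T$ and an outcome $Y$ in $\mathcal U$. It first adds blankets of nodes on paths between them and of their possible descendants. It then runs COAT-PAG on the enlarged set. Its output thus satisfies (S) and contains $\mathrm{MB}(T)$.

## 4 Identifiability Analysis

Assumption 1 is in force throughout.

### 4.1 On Markov Blanket

We first locate the edges that marginalization leaves alone.

**Definition 1.** A node $c\in\mathcal V$ is *saturated* if $\mathrm{MB}(c)\subseteq\mathcal V$. Let $\mathcal A$ consist of the saturated nodes, their children in $M$, and all nodes joined to these by bidirected paths in $M$. An edge of any graph is *inner* if all its arrowheads lie in $\mathcal A$, and *outer* if none does.

The definition gives one property that we use repeatedly:

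$$
\text{an inner edge and an outer edge never meet at a collider.} \tag{$*$}
$$

**Proposition 2 (Decomposition).** *We can write $M=H\cup L$ and $M_{\mathcal V}=H\cup K$ so that:*

1. *the edges of $H$ are inner and have both ends in $\mathcal V$;*
2. *the edges of $K$ and $L$ are outer and meet no saturated node;*
3. *each edge of $K$ has a $\mathcal V$-inducing path in $M$ that lies in $L$ and has an arrowhead at each end where that edge does.*

For example, let $M$ consist of $x_1\to b\leftarrow x_2$ and $b\to h\to d\to e\leftarrow x_3$, and let $\mathcal V$ omit only $h$. The saturated nodes are $x_1,x_2,x_3,e$. Here $L$ is the path $b\to h\to d$, $K$ is the edge $b\to d$, and $H$ contains the other four edges.

### 4.2 On Partial Ancestral Graphs

The next proposition lets us change the inner edges without examining the outer ones. It holds for any node set $\mathcal A$.

**Proposition 3 (Exchange).** *Let $H,H'$ consist of inner edges and $K,L$ of outer edges. If $H\cup K$ and $H'\cup K$ are Markov equivalent MAGs, then $H\cup L\sim H'\cup L$.*

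Under (S), the members of $[M_{\mathcal V}]$ differ only on $H$. The exchange carries each of them back to $\mathcal E$.

**Theorem 4 (Lifting).** *If (S) holds, then $M'\mapsto M'_{\mathcal V}$ maps $[M]$ onto $[M_{\mathcal V}]$.*

The main theorem of Liu et al. is the statement on adjacencies and arrowheads in the following corollary.

**Corollary 5 (Preservation).** *Let $\mathcal V$ be the node set produced by COAT-PAG. Every edge of $\mathcal P_{\mathcal E}$ with both ends in $\mathcal V$ appears in $\mathcal P_{\mathcal V}$ with the same marks. If $\mathrm{MB}(\mathcal U')\subseteq\mathcal V$, the two PAGs have the same adjacencies, arrowheads, and tails within $\mathcal U'$.*

**Proof.** For $M'\in[M]$, an edge with both ends in $\mathcal V$ appears in $M'_{\mathcal V}$ with the same marks. By Theorem 4, these marginals are exactly the members of $[M_{\mathcal V}]$. A mark on the edge is therefore shared by all of $[M]$ if and only if it is shared by all of $[M_{\mathcal V}]$. The nodes of $\mathcal U'$ are saturated, so by Proposition 2 they have the same neighbours in both graphs. ∎

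### 4.3 On Adjustment Sets

A set $\mathcal Z$ is an *adjustment set* for $(T,Y)$ in a MAG if adjusting for it gives the effect of $T$ on $Y$ in every causal DAG model that the MAG represents, with latent variables allowed. It is an adjustment set in a PAG if it is one in every MAG of the class. We use the graphical characterization on which Liu et al. also rely.

**Fact C (Perković et al., 2018, Theorems 5 and 7).** *In MAGs and PAGs, the adjustment sets are exactly the sets satisfying the generalized adjustment criterion. For a MAG, let $\mathcal D$ be the set of children of $T$ that are ancestors of $Y$. The criterion is then equivalent to three conditions:*

1. *Each edge $T\to d$ with $d\in\mathcal D$ is visible. That is, some node $w\ne d$, not adjacent to $d$, starts a collider path that has an arrowhead at its other end $T$ and whose interior nodes are all parents of $d$.*
2. *$\mathcal Z$ contains no descendant of a node in $\mathcal D$.*
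3. *$\mathcal Z$ separates $T$ and $Y$ once the edges $T\to d$, $d\in\mathcal D$, are deleted.*

**Proposition 6 (Adjustment).** *Suppose that (S) holds, $T$ is saturated, and $Y\in\mathcal V\setminus\{T\}$. A set $\mathcal Z\subseteq\mathcal V\setminus\{T,Y\}$ is an adjustment set for $(T,Y)$ in $\mathcal P_{\mathcal V}$ if and only if it is one in $\mathcal P_{\mathcal E}$.*

Applied to COAT-ADJ, this contains the Adjustment Sets Preservation proposition of Liu et al., which also requires the nodes of $\mathcal Z$ to be saturated. It applies equally to COAT-PAG with $T,Y\in\mathcal U$. The extra expansion in COAT-ADJ is therefore unnecessary for this equivalence.

## 5 Discussion and Conclusions

The stopping condition of COAT-PAG confines all ambiguity to a block of edges that the marginal graph shares with the full graph. Exchanging this block accounts for arrowheads and tails together. Like the original, our proof assumes exact blankets and no selection bias.

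The bound of Liu et al. on the number of rounds needed to elicit one blanket (their Section 4.1) is a separate result, which we neither use nor reprove. It comes from a normal approximation to a binomial tail and should be read as approximate. To see why, let $Y$ be a noisy copy of a bit $X$. Suppose each round proposes $X$ with probability $p=1/2$ and a constant otherwise, so that every capacity score $C_\Psi<1$ is admissible. For $C_\Psi=1-2^{-40}$, $\epsilon=1/4$, and $\delta=1/5$, their condition reads $\sqrt t>0.947\ldots$. It thus promises success with probability $4/5$ after one round, whereas the true probability is $1/2$.

## Appendix A. Proofs for Theoretical Results

**Proof for Proposition 2.** A bidirected edge of $M$ has both ends in $\mathcal A$ or neither, so every edge of $M$ is inner or outer. Let $H$ be the inner edges and $L$ the outer ones. An edge at a saturated node $c$ has an arrowhead at $c$ or at a child of $c$, so it lies in $H$.

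By the definition of $\mathcal A$, each edge of $H$ is the last edge of a collider walk from some saturated node $c$. Such a walk stays in $\{c\}\cup\mathrm{MB}(c)\subseteq\mathcal V$. Otherwise, take its first node outside $\{c\}\cup\mathrm{MB}(c)$ and the last visit to $c$ before that node. The piece between them is open given $\mathrm{MB}(c)$, contradicting the definition of the blanket. Thus the edges of $H$ have both ends in $\mathcal V$, and $H\subseteq M_{\mathcal V}$.

Now take an edge $e$ of $M_{\mathcal V}$ between $u$ and $v$, with a $\mathcal V$-inducing path $\pi$. If $\pi$ has a tail at $u$, follow its directed edges from $u$ until reaching $v$ or a collider. By acyclicity, that collider is an ancestor of $v$ rather than $u$. In both cases $e$ has a tail at $u$. So $\pi$ has an arrowhead wherever $e$ does.

The path $\pi$ cannot switch between $H$ and $L$, because by $(*)$ it would do so at a non-collider in $\mathcal V$. If $\pi\subseteq H$, then $e$ is inner and $\pi$ lies within $\mathcal V$. Hence $\pi$ is $\mathcal E$-inducing, so $e\in M_{\mathcal E}=M$ and thus $e\in H$. If $\pi\subseteq L$, then $e$ is outer and meets no saturated node. Taking $K=M_{\mathcal V}\setminus H$ completes the proof. ∎

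**Proof for Proposition 3.** We remove $K$ and then add $L$.

**Removing $K$.** We show that $H\sim H'$. Both graphs are ancestral, being subgraphs of ancestral graphs, and they have the same adjacencies.

They are also maximal. Let $x,y$ be non-adjacent in $H$. If they are non-adjacent in $H\cup K$, a separating set there also works in $H$. Otherwise a $K$-edge joins them, with an arrowhead at $x$, say. Then $x\notin\mathcal A$, and $x$ is not an ancestor of $y$. A collider-free walk from $x$ in $H$ starts with a tail and is therefore directed, so $\emptyset$ separates $x$ and $y$. The same argument applies to $H'$.

Suppose $H\not\sim H'$. By Fact B, some path $\langle x,q_1,\dots,q_k,b,y\rangle$ is discriminating in both, with $b$ a collider in, say, $H$ but not $H'$. We may assume that $b\to y$ lies in $H'$. For $k=0$, swap $x$ and $y$ if necessary. For $k\ge1$, the alternative is $b\to q_k\to y$, which also forces $b\to y$ in an ancestral graph. So $y\in\mathcal A$, and the second node $s$ of the path is a parent of $y$ in $H'$.

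Since $H\cup K\sim H'\cup K$, Fact B forces a $K$-edge between $x$ and $y$. This edge is outer, so it is $y\to x$ with $x\notin\mathcal A$. The inner edge between $x$ and $s$ must then be $x\to s$. This gives the directed cycle $x\to s\to y\to x$ in $H'\cup K$, a contradiction.

**Adding $L$.** Take a walk in $H\cup L$ between distinct nodes that is open given $\mathcal Z$. Consider a maximal run of $H$-edges, from $u$ to $v$. By $(*)$, its ends lie outside $\mathcal Z$, so the run is itself open. Also by $(*)$, replacing it with any open $H'$-walk from $u$ to $v$ keeps the whole walk open. If $u\ne v$, such a replacement exists because $H\sim H'$.

If $u=v\in\mathcal A$, delete the run. This creates no collider, since $L$ has no arrowhead at $u$.

If $u=v\notin\mathcal A$, the run has tails at both ends, so it has a first collider $z\in\mathcal Z$. The nodes $u$ and $z$ are connected given $\emptyset$ in $H$, hence in $H'$. That collider-free $H'$-walk is directed from $u$, because $u\notin\mathcal A$. As the replacement, follow it to its first node in $\mathcal Z$ and return the same way.

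Treating every run gives an open walk in $H'\cup L$ with the same ends. The converse is symmetric. ∎

**Proof for Theorem 4.** By Fact A, marginalization maps $[M]$ into $[M_{\mathcal V}]$. Let $N\in[M_{\mathcal V}]$. By (S), it differs from $M_{\mathcal V}=H\cup K$ only in marks at saturated nodes. These nodes lie in $\mathcal A$ and meet no edge of $K$, so $N=H'\cup K$ with $H'$ inner. Put $G=H'\cup L$. Proposition 3 gives $G\sim M$.

Every directed walk of positive length in $G$ with ends in $\mathcal V$ yields one in $N$ with the same ends. Indeed, cut it at its nodes in $\mathcal V$. Each piece is either an edge of $H'$ or a directed path in $L$ from some $u$ to some $v\notin\mathcal A$. In the second case the piece is $\mathcal V$-inducing in $M$, so $u\to v$ lies in $K$.

Consequently, no directed cycle of $G$ meets $\mathcal V$. A directed cycle avoiding $\mathcal V$ would lie in $L\subseteq M$, so $G$ has none at all. Fact A now gives $G_{\mathcal E}\in[M]$ and $G_{\mathcal V}\in[M_{\mathcal V}]$.

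Like every member of $[M_{\mathcal V}]$, the graph $G_{\mathcal V}$ contains $K$ and has the adjacencies of $N$. Consider an edge of $H'$ between $u$ and $v$. If it has a tail at $u$, then $u\to v$ lies in $G$. If it has an arrowhead at $u$, then $u$ is not an ancestor of $v$ in $N$, and hence not in $G$. Either way its mark at $u$ is the same in $G_{\mathcal V}$. Thus $N=G_{\mathcal V}=(G_{\mathcal E})_{\mathcal V}$. ∎

**Proof for Proposition 6.** A causal DAG represented by $M'\in[M]$ is represented on $\mathcal V$ by $M'_{\mathcal V}\in[M_{\mathcal V}]$. So an adjustment set in $\mathcal P_{\mathcal V}$ is one in $\mathcal P_{\mathcal E}$.

Conversely, let $\mathcal Z$ be an adjustment set in $\mathcal P_{\mathcal E}$, and let $N\in[M_{\mathcal V}]$. Blankets depend only on the equivalence class, so by Theorem 4 we may choose the representative $M$ with $M_{\mathcal V}=N$. Write $M=H\cup L$ and $N=H\cup K$ as in Proposition 2. All edges at $T$ lie in $H$, and ancestral relations agree on $\mathcal V$. Hence both graphs have the same set $\mathcal D$, and condition 2 of Fact C passes from $M$ to $N$.

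**Condition 1.** Take a path from $w$ that makes $T\to d$ visible in $M$. Its interior nodes lie in $\mathcal A$, as do $T$ and $d$. So the path and the required edges into $d$ lie in $H$. If $w$ and $d$ were adjacent in $N$, their edge would be outer, hence $d\to w$ with $w\notin\mathcal A$. The path would then begin with a directed edge from $w$ to a parent of $d$, closing a directed cycle. Thus $T\to d$ is visible in $N$.

**Condition 3.** Delete the edges $T\to d$, $d\in\mathcal D$, from both graphs to obtain $M^-$ and $N^-$. Suppose $N^-$ has a walk from $T$ to $Y$ that is open given $\mathcal Z$. Each of its nodes is an ancestor of $\mathcal S=\mathcal Z\cup\{T,Y\}$, as one sees by following outgoing edges to a collider or an end. Replace every $K$-edge by its path from Proposition 2(3). On the resulting walk in $M^-$, every occurrence of a node of $\mathcal Z$ is a collider, and every collider is an ancestor of $\mathcal S$ in $M$.

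For a collider $q\notin\mathcal Z$, take a directed path from $q$ in $M$ that stops at its first node in $\mathcal S$. It uses no edge out of $T$, so it lies in $M^-$. If it ends in $\mathcal Z$, insert a trip along it and back. If it ends at $T$ or $Y$, use it in place of the part of the walk between $q$ and that end. Each step keeps both properties above and reduces the number of colliders outside $\mathcal Z$. We eventually obtain an open walk from $T$ to $Y$ in $M^-$, contradicting condition 3 for $M$.

Hence $\mathcal Z$ is an adjustment set in every $N\in[M_{\mathcal V}]$. ∎

## References

S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541, 1997.

R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 46(6A), 2018.

J. T. A. Koster. Marginalizing and conditioning in graphical models. *Bernoulli*, 8:817–840, 2002.

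Z. Li, H. Zhang, R. Wang, R. Cai, K. Zhang, and F. Xie. Local causal structure learning in the presence of latent variables and selection bias. arXiv:2607.19866, 2026a.

Z. Li, F. Xie, H. Zhang, M. Chen, X. Guo, H. Zhang, and S. Zhou. Local constraint-based causal discovery in the presence of cycles and latent variables. arXiv:2612.36205, 2026b.

C. Liu, Y. Chen, T. Liu, M. Gong, J. Cheng, B. Han, and K. Zhang. Discovering and reasoning of causality in the hidden world with large language models. arXiv:2402.03941, 2024; extended version, 2026.

Z. Liu, Z. Li, F. Xie, Y. Zeng, H. Zhang, and K. Zhang. Local covariate selection for average causal effect estimation without pretreatment and causal sufficiency assumptions. arXiv:2605.21548, 2026.

E. Perković, J. Textor, M. Kalisch, and M. H. Maathuis. Complete graphical characterization and construction of adjustment sets in Markov equivalence classes of ancestral graphs. *Journal of Machine Learning Research*, 18(220):1–62, 2018.

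T. Richardson. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics*, 30:145–157, 2003.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

P. Spirtes and T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *Sixth International Workshop on Artificial Intelligence and Statistics*, 1997.

J. Tian. Generating Markov equivalent maximal ancestral graphs by single edge replacement. In *UAI*, 2005.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

C. Wang, Y. Zhou, Q. Zhao, and Z. Geng. Discovering and orienting the edges connected to a target variable in a DAG via a sequential local learning approach. *Computational Statistics & Data Analysis*, 77:252–266, 2014.

F. Xie, Z. Li, P. Wu, Y. Zeng, C. Liu, and Z. Geng. Local causal structure learning in the presence of latent variables. In *ICML*, 2024.

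J. Zhang. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence*, 172:1873–1896, 2008.

J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. In *UAI*, 2005.
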